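# Three Permutations Suffice for Every MinHash Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** CMinHash replaces $K$ independent permutations by two permutations and $K$ circulant shifts. The hashes become correlated, so the variance has had to be derived separately for each estimator. We show that this can be avoided. If the circulant shift is applied twice, with periods $D$ and $D-1$, then three stored permutations give every averaging estimator on two sets exactly the variance it has under $K$ independent permutations. This holds for every universe size $D$ and all $K\le D/4$. With periods $D$ and $D-2$, the variance never increases, and it decreases by an explicit amount. The third permutation is needed: for large $D$, every choice of fixed shifts between two permutations increases the variance of some statistic. Finally, for $K$ up to a fixed power of $D$, we construct $K$ permutations of which any $k$ are exactly independent, using the space of $O(k)$ permutations and constant evaluation time.

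## 1 Introduction

Let $\mathcal S_1,\mathcal S_2\subseteq[D]=\{1,\dots,D\}$ have sizes $f_1,f_2$, intersection size $a$ and union size $f$. MinHash [3] estimates the Jaccard similarity $J=a/f$ by applying $K$ independent random permutations to both sets and comparing their minima. Storing these permutations takes $KD$ words. Three lines of earlier work are relevant here.

**Estimators that read a permutation differently:** Examples are bottom-$k$ sketches [4], $b$-bit hashing [13], one permutation hashing [14], the Minner estimators [1], and control variates [11].

**Correlating the hashes:** SuperMinHash [8] lowers the variance of the collision estimator by making the $K$ hashes dependent. CMinHash [15] also lowers it, while storing only two permutations. Variants of CMinHash appear in [16, 17].

**Combining the two:** Kang, Hood and Wong [12] propose circulant permutation as a framework for improving MinHash estimators in general. They analyze the collision estimator and two Minner estimators. The Minner count needs its own calculation, which gives a variance reduction as $D\to\infty$.

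We address the question behind [12]: *can a few stored permutations replace $K$ independent ones for all estimators at once, with no increase in variance?*

### 1.1 Related Work

As in [12], we view a permutation $\pi$ as a draw order, in which element $i$ is drawn at time $\pi(i)$.

**Definition 1.** A *location vector with $q$ types* is a vector $x\in[q]^D$, where $q\ge2$. Its *drawn sequence* $\pi\cdot x$ has entries $(\pi\cdot x)_j=x_{\pi^{-1}(j)}$. A *statistic of $x$* is a function $\theta(\pi)=g(\pi\cdot x)$, for an arbitrary real function $g$. Given uniformly distributed permutations $\pi_1,\dots,\pi_K$, we write
$$\bar\theta=\frac1K\sum_{t=1}^K\theta(\pi_t),\qquad V=\mathrm{Var}(\theta(\pi_1)).$$

Independent permutations give $\mathrm{Var}(\bar\theta)=V/K$. Every function of the pair $(\pi(\mathcal S_1),\pi(\mathcal S_2))$ is a statistic with $q=4$, where the type of an element records which sets contain it. For $n$ sets we take $q=2^n$.

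Let $c_n$ be the permutation that sends $i$ to $i-1$ cyclically on $\{1,\dots,n\}$ and fixes $n+1,\dots,D$. Products are composed from right to left. CMinHash$(\sigma,\pi)$ uses
$$\pi_t=\pi\,c_D^{\,t}\,\sigma .$$
Correcting a step in [15], Kang, Hood and Wong observe that the covariance of two hashes depends on their lag $\Delta$, and that $\Delta=D/2$ behaves differently. This observation is our starting point. The covariance depends on the cycle type of the shift, and cycle types can be chosen to make it vanish.

We use several classical ideas.

- Averages over conjugacy classes are diagonalized by characters [6].
- A random $D$-cycle times a random $(D-1)$-cycle is a uniformly random odd permutation [2, 5]. This is essentially the case $\Delta=r=1$ of Lemma 2 below. We need all lags $\Delta<K$ at once, where the two cycles break into shorter ones.
- Section 4 uses the correspondence between double cosets and contingency tables [7], Siegel's peeling argument for hash functions [19], and the shift pattern of zigzag-decodable codes [20].

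### 1.2 Contributions and Paper Organization

**Contribution One:** Three permutations and two circulant shifts make the drawn sequences **exactly pairwise independent** (Theorem 1). Every variance formula for an average over independent permutations therefore holds unchanged. A variant **never increases the variance**, and strictly reduces it for the estimators studied in [12].

**Contribution Two:** **Two permutations are not enough.** CMinHash increases the variance of an explicit control variate estimator. For large $D$, any other fixed shifts also fail on some statistic (Theorem 2).

**Contribution Three:** We construct $K$ permutations, **any $k$ of which are exactly independent as whole permutations**, in $O(kD)$ words and with constant evaluation time (Theorem 3). Both bounds are optimal up to constant factors. For comparison, applying the peeling argument to whole permutations loses a factor of order $\log K$ in space and time, and the local sampler of [10] takes polylogarithmic time per evaluation.

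Sections 2, 3 and 4 present these results in order, and Section 5 discusses them. The longer proofs are in Appendices A and B.

## 2 Double Circulant Permutation in Detail

**Definition 2.** Let $\sigma,\pi,\rho$ be independent uniform permutations of $[D]$, and let $r\in\{1,2\}$. The scheme CMinHash$_r(\sigma,\pi,\rho)$ uses
$$\pi_t=\rho\;c_{D-r}^{\,t}\;\pi\;c_D^{\,t}\;\sigma,\qquad 1\le t\le K .$$

Evaluating $\pi_t(i)$ takes three lookups and two modular subtractions. Each $\pi_t$ is uniform, so no expectation changes.

A single element shows why the period $D-1$ is natural. Under two independent permutations, it is drawn at the same time with probability $1/D$. Under two shifts of CMinHash this never happens. With $r=1$, the first shift moves its draw time, and the second moves it back with probability $\frac{D-1}{D}\cdot\frac1{D-1}=\frac1D$. We will show that this exact correction extends to the whole drawn sequence.

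**Definition 3.** Let $X$ be the set of rearrangements of $x$, with the uniform measure. The irreducible representations of the symmetric group $S_D$ are indexed by partitions $\lambda$ of $D$. Write $\chi_\lambda$ for their characters and $d_\lambda$ for their dimensions. For $g\in L^2(X)$, let $g_\lambda$ be the orthogonal projection of $g$ onto the isotypic component of type $\lambda$. Put
$$V_\lambda=\mathbb E(g_\lambda^2),\qquad V_{\rm lin}=V_{(D-1,1)} .$$

Only partitions with at most $q$ rows occur. The component $g_{(D)}$ is the mean, so $V=\sum_{\lambda\ne(D)}V_\lambda$.

**Lemma 1.** *Let $g,g'\in L^2(X)$ and $s<t$, and put $\Delta=t-s$.*

*(a) If $\pi_t=\pi\tau_t\sigma$ for fixed permutations $\tau_1,\dots,\tau_K$, then*
$$\mathrm{Cov}\big(g(\pi_s\cdot x),g'(\pi_t\cdot x)\big)=\sum_{\lambda\neq(D)}\frac{\chi_\lambda(\tau_t\tau_s^{-1})}{d_\lambda}\,\mathbb E(g_\lambda g'_\lambda).$$

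*(b) Under CMinHash$_r(\sigma,\pi,\rho)$,*
$$\mathrm{Cov}\big(g(\pi_s\cdot x),g'(\pi_t\cdot x)\big)=\sum_{\lambda\neq(D)}\frac{\chi_\lambda(c_D^\Delta)\,\chi_\lambda(c_{D-r}^\Delta)}{d_\lambda^2}\,\mathbb E(g_\lambda g'_\lambda).$$

The proof is in Appendix A.2. Part (a) shows that the CMinHash covariance depends on $\Delta$ only through $\gcd(\Delta,D)$, which explains the dependence found in [12]. In part (b), almost every term vanishes.

**Lemma 2.** *Let $r\in\{1,2\}$, with $D$ odd if $r=2$. Let $\Delta\ge1$ satisfy $\Delta(q+r-1)<D$. If $\lambda$ has at most $q$ rows and*
$$\chi_\lambda(c_D^\Delta)\,\chi_\lambda(c_{D-r}^\Delta)\ne0,$$
*then $\lambda_1\ge D-r+1$.*

The proof is in Appendix A.3.

**Theorem 1.** *Let $x$ be a location vector with $q$ types, and let $\theta$ be any statistic of $x$.*

*(a) Suppose $(K-1)q<D$. Under CMinHash$_1(\sigma,\pi,\rho)$, the sequences $\pi_1\cdot x,\dots,\pi_K\cdot x$ are pairwise independent. In particular,*
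$$\mathrm{Var}(\bar\theta)=\frac VK .$$

*(b) Suppose $D$ is odd and $(K-1)(q+1)<D$. Under CMinHash$_2(\sigma,\pi,\rho)$,*
$$\mathrm{Var}(\bar\theta)=\frac1K\left(V-\frac{K-1}{(D-1)^2}\,V_{\rm lin}\right).$$

*Proof.* For $r=1$, Lemma 2 removes every term of the sum in Lemma 1(b). Since $g$ and $g'$ are arbitrary, $\pi_s\cdot x$ and $\pi_t\cdot x$ are independent.

For $r=2$, only $\lambda=(D-1,1)$ remains. It has dimension $D-1$, and its character is the number of fixed points minus one. Since $D>3\Delta\ge\Delta+2$, the permutation $c_D^\Delta$ has no fixed points and $c_{D-2}^\Delta$ has exactly two. Each of the $K(K-1)$ covariances therefore equals $-V_{\rm lin}/(D-1)^2$. ∎

The theorem makes no assumption on the sizes of the sets, and it has no error term.

### 2.1 Applying the theorem to MinHash and asymmetric hashing

There is a simple test for strict reduction in part (b). For a fixed type $\alpha$, the indicators $\mathbf 1\{y_j=\alpha\}$, $j\in[D]$, span a quotient of the $D$-dimensional permutation representation. They therefore lie in the components $(D)$ and $(D-1,1)$. Hence **$V_{\rm lin}>0$ whenever the type of a single draw changes the conditional mean of $\theta$.**

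Consider the three estimators treated in [12]. Let $y$ indicate that the first drawn element of $\mathcal S_2$ lies in $\mathcal S_1$, and let $m$ count the elements of $\mathcal S_1$ drawn before it. For every $D$ and all $K\le D/4$, Theorem 1(a) carries over their variances under independent permutations [12]:

| Statistic | Mean | Variance of $\bar\theta$ under CMinHash$_1$ |
|---|---|---|
| $\mathbf 1\{\min\pi(\mathcal S_1)=\min\pi(\mathcal S_2)\}$ | $J$ | $J(1-J)/K$ |
| $f_2\,y$ | $a$ | $a(f_2-a)/K$ |
| $f_1-(f_2+1)\,m$ | $a$ | $\dfrac{f_2(f_1-a)(f+1)}{K(f_2+2)}$ |

Each statistic attains its maximum when the first draw has a suitable type. So $V_{\rm lin}>0$ unless the statistic is constant. For odd $D$ and $2\le K\le D/5$, CMinHash$_2$ thus strictly reduces each of these variances that is nonzero. Any other statistic of two sets, including a linear combination of these three, is covered by Theorem 1 without a new calculation.

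## 3 The Limits of Two Permutations

CMinHash$(\sigma,\pi)$ does not reduce the variance of every statistic. Take $\mathcal S_1=\{1,2\}$ and $\mathcal S_2=\{1\}$, and let $i$ and $j$ be the draw times of elements $1$ and $2$. Consider
$$\theta=\mathbf 1\{i<j\}-\frac{j-i}{D}.$$
This is the collision indicator with a control variate, and its mean is $J=1/2$.

The function $\theta-\frac12$ is antisymmetric in $(i,j)$. For each $i$, its sum over $j\neq i$ is zero. It therefore lies in the exterior square of the representation $(D-1,1)$, which is the irreducible representation $(D-2,1,1)$ of dimension $\binom{D-1}2$. If $\tau$ and $\tau^2$ have no fixed points, its character at $\tau$ is $\big((-1)^2-(-1)\big)/2=1$. For $2\le K\le D/2$, Lemma 1(a) gives
$$\mathrm{Var}(\bar\theta)=\frac VK\left(1+\frac{2(K-1)}{(D-1)(D-2)}\right)>\frac VK .$$

Changing the shifts cannot remove such examples.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $K\ge2$ and $D\ge CK^{23}$. For any fixed permutations $\tau_1,\dots,\tau_K$ of $[D]$, there is a statistic of two sets for which the scheme $\pi_t=\pi\tau_t\sigma$ has $\mathrm{Var}(\bar\theta)>V/K$.*

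The proof is in Appendix A.4. The conclusion also holds for the one-permutation scheme $\pi_t=\pi\tau_t$. Indeed, conditioning on $\sigma$ does not change the mean, so some value of $\sigma$ has conditional variance above $V/K$.

The reduction in Theorem 1(b) is small. Any reduction of this form must be small if it holds for all statistics, however many permutations are stored.

**Proposition 1.** *Suppose all $q$ types occur in $x$. Let $\pi_1,\dots,\pi_K$ be uniform permutations with any joint distribution. If $\mathrm{Var}(\bar\theta)\le(V-\eta V_{\rm lin})/K$ for every statistic of $x$, then*
$$\eta\le\frac{K-1}{(D-1)(q-1)} .$$

*Proof.* Let $g$ range over an orthonormal basis of the mean-zero functions on $X$. Then $\sum_g g(y)g(y')=|X|\,\mathbf 1\{y=y'\}-1$. The variances of $\bar\theta$ therefore sum to
$$\frac1{K^2}\sum_{s,t}\Big(|X|\,\mathbb P(\pi_s\cdot x=\pi_t\cdot x)-1\Big)\ge\frac{|X|}K-1 .$$
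The values of $V$ sum to $|X|-1$. The values of $V_{\rm lin}$ sum to the dimension of the $(D-1,1)$ component, which is $(D-1)(q-1)$ by (F1) in Appendix A.1. Hence $|X|-K\le|X|-1-\eta(D-1)(q-1)$. ∎

At $q=D$, where every function of the permutation is a statistic, this bound is the constant $(K-1)/(D-1)^2$ that appears in Theorem 1(b).

## 4 Applying Shifts to Blocks for Higher Independence

Pairwise independence determines the variance. High-confidence guarantees also need higher moments. For hash functions these are supplied by polynomials: $k$ random coefficients give values of which any $k$ are independent [21]. We prove the analogue in which each value is a whole permutation. We work in the word RAM with words of $\Theta(\log D)$ bits.

**Theorem 3.** *Let $2\le k\le K$ and $L=\lceil\log_2D\rceil$, and suppose $2\le KL\le D^{1/6}$. There are random data structures representing permutations $\pi_1,\dots,\pi_K$ of $[D]$, any $k$ of which are exactly uniform on $(S_D)^k$, with either of the following worst-case costs.*

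*(a) The space is $kD\log_2D+O\big(kD\log(KL)\big)$ bits, and $\pi_t(i)$ is evaluated in $O(k)$ time.*

*(b) The space is $O(kD)$ words, and $\pi_t(i)$ is evaluated in $O(1)$ time.*

*Every such data structure needs at least $k\log_2D!\ge kD\log_2(D/e)$ bits.*

In particular, the space in (a) is optimal up to a factor $1+o(1)$ when $K=D^{o(1)}$.

The proof is in Appendix B, and we outline it here. A uniform permutation can be generated in three steps: shuffle within short blocks, move runs of elements into long blocks, and shuffle within the long blocks. The middle step has a short description, so we store an independent copy for each $t$. Almost all the randomness is in the block shuffles, and we reuse these. In (a), the shuffle of block $j$ in hash $t$ is
$$W_t[j]=A_0[j]\;A_1[j+t]\;A_2[j+2t]\cdots A_{k-1}[j+(k-1)t],$$
where each $A_i$ is a stored array of small permutations. As in CMinHash, the hashes are obtained by shifting stored arrays, but here the arrays move at $k$ different speeds.

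**Corollary 1.** *In the setting of Theorem 3, let $\theta$ be any real function on $S_D$. The first $k$ moments of $\bar\theta$ equal those under independent permutations. If $k$ is even and $0\le\theta\le1$, then*
$$\mathbb P\big(|\bar\theta-\mathbb E\theta|\ge\varepsilon\big)\le2\left(\frac{k}{4K\varepsilon^2}\right)^{k/2}.$$

*Proof.* We use the usual moment argument [18]. Each term in a moment of order at most $k$ involves at most $k$ permutations, which proves the first claim. Under independence, Hoeffding's inequality bounds the tail at $z$ by $2e^{-2Kz^2}$. Integrating gives
$$\mathbb E(\bar\theta-\mathbb E\theta)^k\le2\,(k/2)!\,(2K)^{-k/2}\le 2\big(k/(4K)\big)^{k/2}.$$
Markov's inequality completes the proof. ∎

Taking $K\ge k/\varepsilon^2$ gives failure probability at most $2^{1-k}$. Within the range of Theorem 3, confidence $1-\delta$ therefore costs the space of $O(\log(1/\delta))$ permutations, whatever the accuracy $\varepsilon$.

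## 5 Discussion and Conclusion

Reusing permutations has so far required a covariance calculation for each estimator. Lemma 1 separates that calculation into a part that depends on the estimator and a part that depends only on the shifts. With two permutations, Theorem 2 shows that the second part cannot always have the desired sign. With three, Theorem 1 makes it vanish, or leaves a single negative term. Theorem 3 extends the exact agreement from the variance to the first $k$ moments, at optimal cost. An averaging estimator can therefore be analyzed under independent permutations and then run with few stored permutations.

**Limitations:** Theorem 1 concerns averages of a statistic. For a nonlinear estimator, such as a maximum likelihood estimator, it applies to the averaged score but does not give the variance of the estimator itself. The gain in Theorem 1(b) is of relative order at most $K/D^2$, whereas CMinHash gains order $K/D$ on the collision estimator, so CMinHash remains better for that statistic. Theorem 2 covers only schemes of the form $\pi\tau_t\sigma$ with fixed $\tau_t$, and the increase it guarantees may be small. Theorem 3 needs $D$ to be much larger than $K$, and the cell assignment in part (b) is shown to exist by a probabilistic argument. We have not optimized the exponents $23$ and $1/6$.

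## A Appendix: Two and Three Permutations

### A.1 Facts about the symmetric group

The *content* $\mu$ of a location vector lists the number of entries of each type. Facts (F1)–(F3) can be found in [9, Lectures 1–4], and (F4) in [22].

**(F1) Young's rule.** If $x$ has content $\mu$, the representation $\lambda$ occurs in $L^2(X)$ with multiplicity equal to the Kostka number $\kappa_{\lambda\mu}$. Consequently, a permutation $\tau$ fixes exactly $\sum_\lambda\kappa_{\lambda\mu}\chi_\lambda(\tau)$ vectors of content $\mu$. We have $\kappa_{(D)\mu}=\kappa_{\lambda\lambda}=1$. If $\mu$ has $q$ nonzero entries, then $\kappa_{(D-1,1)\mu}=q-1$, and $\kappa_{\lambda\mu}=0$ whenever $\lambda$ has more than $q$ rows.

**(F2) Class averages.** The average of all conjugates of $\tau$ acts on the representation $\lambda$ as the scalar $\chi_\lambda(\tau)/d_\lambda$. Also $\chi_\lambda(\tau)=\chi_\lambda(\tau^{-1})$.

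**(F3) Frobenius formula.** Let $\lambda=(\lambda_1,\dots,\lambda_q)$, where zero parts are allowed. Put
$$\ell_i=\lambda_i+q-i,\qquad p_m=z_1^m+\dots+z_q^m,\qquad \Phi=\prod_{i<j}(z_i-z_j).$$
If $\tau$ has cycle lengths $m_1,m_2,\dots$, then $\chi_\lambda(\tau)$ is the coefficient of $z_1^{\ell_1}\cdots z_q^{\ell_q}$ in $\Phi\,p_{m_1}p_{m_2}\cdots$.

**(F4) Monotonicity.** Say that $\nu$ *dominates* $\mu$ if, for every $j$, the sum of the $j$ largest entries of $\nu$ is at least that of $\mu$. In that case $\kappa_{\lambda\nu}\le\kappa_{\lambda\mu}$ for every $\lambda$.

### A.2 Proof of Lemma 1

For a permutation $\tau$, define $(P_\tau g)(y)=\mathbb E\,g(\gamma\tau\gamma^{-1}\cdot y)$, where $\gamma$ is uniform. By (F2),
$$P_\tau g=\sum_\lambda\frac{\chi_\lambda(\tau)}{d_\lambda}\,g_\lambda .$$

In (a), the permutations $\pi$ and $\pi_s=\pi\tau_s\sigma$ are independent and uniform, and
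$$\pi_t=(\pi\tau_t\tau_s^{-1}\pi^{-1})\,\pi_s .$$
Hence $\mathbb E\big(g(\pi_s\cdot x)g'(\pi_t\cdot x)\big)=\mathbb E\big(g\,P_{\tau_t\tau_s^{-1}}g'\big)$.

In (b), put $\rho'=\rho\,c_{D-r}^s\,\pi$. The three permutations $\rho$, $\rho'$ and $\pi_s=\rho'c_D^s\sigma$ are independent and uniform. Multiplying out shows that
$$\pi_t=\big(\rho\,c_{D-r}^\Delta\,\rho^{-1}\big)\big(\rho'c_D^\Delta\,\rho'^{-1}\big)\,\pi_s .$$
The same expectation is therefore $\mathbb E\big(g\,P_{c_D^\Delta}P_{c_{D-r}^\Delta}g'\big)$.

In both cases, expand in the mutually orthogonal isotypic components. The term $\lambda=(D)$ is the product of the means, and the remaining terms give the covariance. ∎

### A.3 Proof of Lemma 2

Put
$$u=\gcd(\Delta,D),\qquad v=\gcd(\Delta,D-r),\qquad m=\frac Du,\qquad m'=\frac{D-r}v .$$
The numbers $D$ and $D-r$ are coprime. So $u$ and $v$ are coprime divisors of $\Delta$, and $uv\le\Delta$.

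The permutation $c_D^\Delta$ has $u$ cycles of length $m$. The permutation $c_{D-r}^\Delta$ has $v$ cycles of length $m'$ and $r$ further cycles of length one. By (F3), the monomial $z_1^{\ell_1}\cdots z_q^{\ell_q}$ occurs in both
$$\Phi\,p_m^u\qquad\text{and}\qquad(\Phi\,p_1^r)\,p_{m'}^v .$$

The polynomial $\Phi\,p_1^r$ is alternating, so each of its monomials has $q$ distinct exponents. Its degree exceeds $0+1+\dots+(q-1)$, so one of these exponents is at least $q$. No exponent exceeds $q+r-1$. The second polynomial therefore gives an index $i$ and integers $\beta,e'$ with
$$\ell_i=\beta m'+e',\qquad 0\le\beta\le v,\qquad q\le e'\le q+r-1 .$$
Every exponent in $\Phi$ is at most $q-1$. For the same index $i$, the first polynomial gives integers $\alpha,e$ with
$$\ell_i=\alpha m+e,\qquad 0\le e\le q-1 .$$

Let $w=e'-e$. Then $1\le w\le q+r-1$ and $\alpha m-\beta m'=w$. Multiplying by $uv$ and rearranging,
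$$D\,(\alpha v-\beta u)=u\,(vw-\beta r).\tag{1}$$
The right side lies between $-uv(r-1)$ and $uv(q+r-1)$. Its absolute value is thus at most $\Delta(q+r-1)<D$. Since the left side is a multiple of $D$, both sides of (1) are zero.

From $vw=\beta r$ we get $\beta\ge1$. From $\alpha v=\beta u$ and $\gcd(u,v)=1$ we get that $v$ divides $\beta$. Hence $\beta=v$, and $\ell_i=D-r+e'\ge D-r+q$. It follows that
$$\lambda_1\ge\lambda_i=\ell_i-q+i\ge D-r+1 .\qquad∎$$

### A.4 Proof of Theorem 2

Call the $M=\binom K2$ permutations $\tau_t\tau_s^{-1}$, $s<t$, the *differences*. Let $\psi_\lambda$ be the sum of $\chi_\lambda$ over the differences.

It suffices to find $\lambda\ne(D)$ with at most three rows and $\psi_\lambda>0$. Given such a $\lambda$, choose two sets whose intersection, symmetric difference and common complement have sizes $\lambda_1,\lambda_2,\lambda_3$. Let $x$ be the corresponding location vector with three types. By (F1) there is a nonzero $g\in L^2(X)$ with $g=g_\lambda$. Lemma 1(a) then gives
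$$\mathrm{Var}(\bar\theta)=\frac VK+\frac{2\psi_\lambda V}{K^2d_\lambda}>\frac VK .$$

Suppose, for a contradiction, that $\psi_\lambda\le0$ for all $\lambda\neq(D)$ with at most three rows. For a content $\mu=(\mu_1,\mu_2,\mu_3)$, let $N(\mu)$ be the number of fixed vectors of content $\mu$, summed over the differences. By (F1),
$$N(\mu)=M+\sum_{\lambda\ne(D)}\kappa_{\lambda\mu}\psi_\lambda .$$
By (F4),
$$N(\mu)\le N(\nu)\le M\qquad\text{whenever $\nu$ dominates $\mu$.}\tag{2}$$
Write $n_j=N(D-j,j,0)$. This counts the invariant sets of size $j$ over all differences. We have $n_0=M$, and by (2) the sequence $n_j$ is nonincreasing for $j\le D/2$. We may assume $D\ge6$.

**Case One: $n_j=0$ for some $j\le D/3$.** Let $h+1$ be the smallest such $j$. Then $n_h>0$. Since $h+2\le D/2$, we also have $n_{h+1}=n_{h+2}=0$.

Take $\lambda=(D-h-2,\,h+1,\,1)$, so that $(\ell_1,\ell_2,\ell_3)=(D-h,\,h+2,\,1)$. In (F3), the coefficient of $z^\mu$ in $p_{m_1}p_{m_2}\cdots$ is the number of fixed vectors of content $\mu$. Moreover,
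$$\Phi=z_1^2z_2-z_1^2z_3-z_1z_2^2+z_2^2z_3+z_3^2(z_1-z_2).$$
Summing (F3) over the differences gives
$$\psi_\lambda=N(D-h-2,\,h+1,\,1)-n_{h+2}-N(D-h-1,\,h,\,1)+n_h .$$
A vector counted by the first or third term would give an invariant set of size $h+2$ or $h+1$. So the first three terms vanish, and $\psi_\lambda=n_h>0$. This is a contradiction.

**Case Two: $n_j\ge1$ for all $j\le D/3$.** We bound $\sum_\mu N(\mu)$ from both sides, where the sum is over ordered triples.

A difference with $c$ cycles has $2^c$ invariant sets, so $2^c\le\sum_jn_j\le M(D+1)$. It fixes $3^c$ vectors with three types. Hence
$$\sum_\mu N(\mu)\le M\big(M(D+1)\big)^{\log_23}.\tag{3}$$

By the assumption of this case, some difference has invariant sets of at least $D/(3M)$ different sizes. Let its cycle lengths be $m_1\ge m_2\ge\cdots$, and put $R=m_3+m_4+\cdots$. Its invariant sets have at most $4(R+1)$ different sizes, so $R+1\ge D/(12M)$.

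Assign the types $1,2,3,1,2,3,\dots$ to these cycles in order. This gives a fixed vector whose content $\mu^*$ satisfies
$$\mu^*_1\ge\mu^*_2\ge\mu^*_3=m_3+m_6+\dots\ge R/3 .$$
Every triple $(D-i-j,\,i,\,j)$ with $0\le i,j\le\mu^*_3$ dominates $\mu^*$. By (2), each of these triples has $N\ge1$. Therefore
$$\sum_\mu N(\mu)\ge(\mu^*_3+1)^2\ge\left(\frac{D}{36M}\right)^2.\tag{4}$$

Together, (3) and (4) give $D^{2-\log_23}=O(M^{3+\log_23})$. Since $M\le K^2$ and $2(3+\log_23)/(2-\log_23)<23$, this contradicts $D\ge CK^{23}$ when $C$ is large enough. ∎

## B Appendix: Exactly $k$-wise Independent Permutations

### B.1 Reusing elements of a finite group

A *design* assigns an ordered list of distinct *cells* to each pair $(t,j)\in[K]\times[n]$. Call a set of pairs *admissible* if it is nonempty and involves at most $k$ values of $t$. The design is *peelable* if every admissible set has a cell that is used by exactly one of its pairs.

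**Lemma 3.** *Fill the cells of a peelable design with independent uniform elements of a finite group. Let $W_t[j]$ be the ordered product of the cells of $(t,j)$. For any $k$ values of $t$, the corresponding $kn$ elements $W_t[j]$ are independent and uniform.*

*Proof.* We show by induction on size that the products in any admissible set are independent and uniform. Choose a pair with a cell that no other pair in the set uses, and condition on all other cells. This determines the other products, while the chosen product remains uniform. Now apply the induction hypothesis to the remaining pairs. ∎

**Lemma 4.** *(a) For every $n$, there is a peelable design with $k$ cells per pair and at most $kn+k^2K$ cells in total.*

*(b) If $n\ge K^2$, there is a peelable design with four cells per pair and $20kn$ cells in total.*

*Proof.* (a) Give $(t,j)$ the cells $(i,\,j+it)$ for $0\le i<k$. For each $i$, the second coordinate lies in an interval of $n+i(K-1)$ integers, which gives the bound on the number of cells.

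Consider an admissible set. For each $t$ that occurs in it, let $j_t$ be the largest $j$ paired with $t$. The function
$$\varphi(z)=\max_t\,(j_t+zt)$$
is the maximum of at most $k$ lines with distinct slopes. It has at most $k-1$ corners, and away from the corners the maximizing line is unique. So at some $i\in\{0,\dots,k-1\}$ there is a unique maximizer $t$. The cell $(i,\varphi(i))$ is then used only by $(t,j_t)$.

(b) Take four arrays of $m=5kn$ cells each. Give every pair one independent uniform cell from each array.

Fix an admissible set of size $s$, where $2\le s\le kn$. If no cell of a given array is used exactly once, then the set uses at most $s/2$ cells of that array. This has probability at most
$$\binom m{\lfloor s/2\rfloor}\Big(\frac s{2m}\Big)^s\le\Big(\frac{es}{2m}\Big)^{s/2}.$$
So the set violates peelability with probability at most $(es/(2m))^{2s}$.

If $s\le K$, there are at most $(eKn/s)^s$ sets of size $s$. Using $n\ge K^2$, their total failure probability is at most
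$$\Big(\frac{e^3Kns}{4m^2}\Big)^s\le\Big(\frac{e^3}{100}\Big)^s .$$
If $s>K$, there are at most $2^K(ekn/s)^s\le(2ekn/s)^s$ admissible sets of size $s$. Their total failure probability is at most
$$\Big(\frac{e^3kns}{2m^2}\Big)^s\le\Big(\frac{e^3}{50}\Big)^s .$$
Both bounds are below $2^{-s}$, and sets of size one never fail. The design is therefore peelable with probability at least $1/2$. We fix one peelable outcome. ∎

### B.2 Factoring a uniform permutation

Take two partitions of $[D]$ into intervals, $I_0,\dots,I_n$ and $I'_0,\dots,I'_B$, where empty intervals are allowed. Let $H$ be the group of permutations preserving every $I_i$, and let $H'$ be the group preserving every $I'_j$. The *table* of a permutation $\gamma$ is the matrix
$$T_{ij}=|\gamma(I_i)\cap I'_j| .$$

For a table $T$, define a permutation $\gamma_T$ as follows. Cut each $I_i$ into consecutive runs of lengths $T_{i0},\dots,T_{iB}$. Cut each $I'_j$ into consecutive runs of lengths $T_{0j},\dots,T_{nj}$. Then $\gamma_T$ translates run $j$ of $I_i$ onto run $i$ of $I'_j$.

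**Lemma 5.** *Let $T$ be the table of a uniform permutation. Let $h\in H$ and $h'\in H'$ be uniform, with $T,h,h'$ independent. Then $h'\gamma_Th$ is uniform on $S_D$.*

*Proof.* Multiplying on the right by $H$ or on the left by $H'$ preserves the table. Conversely, let $\gamma$ have table $T$. Some $h_0\in H$ maps each set $I_i\cap\gamma^{-1}(I'_j)$ onto run $j$ of $I_i$. Then $\gamma_Th_0$ and $\gamma$ send each element into the same interval $I'_j$, so $\gamma\in H'\gamma_Th_0$.

Thus $H'\times H$ acts transitively on the permutations with table $T$. Given $T$, the product $h'\gamma_Th$ is uniform among these permutations. This is also the conditional distribution of a uniform permutation given its table. ∎

### B.3 Proof of Theorem 3

**Construction.** Put
$$Q=KL,\qquad b=Q^4,\qquad n=\lfloor D/b\rfloor,\qquad B=Q^2,\qquad b'=\lfloor D/B\rfloor .$$
Since $D\ge Q^6$, both $n$ and $B$ are at least $Q^2\ge K^2$.

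Let the *short blocks* $I_1,\dots,I_n$ have length $b$, and let $I_0$ hold the fewer than $b$ remaining elements. Let the *long blocks* $I'_1,\dots,I'_B$ have length $b'$, and let $I'_0$ hold the fewer than $B$ remaining elements. We store the following independent objects.

1. The tables $T_1,\dots,T_K$ of $K$ independent uniform permutations, in the form described below.
2. For each $t$, a uniform permutation of $I_0$ and a uniform permutation of $I'_0$.
3. The cells of a peelable design on $[K]\times[n]$, filled with uniform elements of $S_b$.
4. The cells of a peelable design on $[K]\times[B]$, filled with uniform elements of $S_{b'}$.

Let $h_t\in H$ act on $I_0$ by its permutation from item 2, and on each short block $I_j$ by the product $W_t[j]$ from item 3. Define $h'_t\in H'$ in the same way from items 2 and 4. Set
$$\pi_t=h'_t\,\gamma_{T_t}\,h_t .$$

**Independence.** Fix $k$ values of $t$. By Lemma 3, the corresponding $h_t$ and $h'_t$ are mutually independent and uniform in $H$ and $H'$. They are also independent of the tables. By Lemma 5, the corresponding $\pi_t$ are independent and uniform.

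**Storing and evaluating $\gamma_T$.** Each interval $I_i$ consists of at most $B+1$ runs, and $\gamma_T(y)-y$ is constant on each run. Form the $Q$-ary tree of depth four on the at most $Q^4$ positions of $I_i$. Expand a node only if its positions meet more than one run. At each unexpanded node, store the common value of $\gamma_T(y)-y$.

There are at most $B$ boundaries between runs, so at most $B$ nodes are expanded on each level. The tree therefore takes $O(BQ)$ words and evaluates $\gamma_T$ in constant time. All $K(n+1)$ trees together take
$$O\Big(K\cdot\frac D{Q^4}\cdot Q^3\cdot L\Big)=O(D)\ \text{bits}.$$
Item 2 takes $O(Kb\log b)=O(D)$ bits.

**Part (a).** Use the designs of Lemma 4(a), and store each cell as a packed array. The cells for the long blocks take at most
$$(kB+k^2K)\,b'L\le kDL+\frac{kK^2DL}{Q^2}\le kD\log_2D+2kD$$
bits. Since $kKb\le Q^6\le D$, the cells for the short blocks take at most
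$$(kn+k^2K)\,b\,\lceil\log_2b\rceil\le2kD\lceil\log_2b\rceil=O(kD\log Q)$$
bits. An evaluation of $\pi_t$ uses at most $2k$ array lookups and one tree search.

**Part (b).** Use the designs of Lemma 4(b). The cells take at most $20knb+20kBb'\le40kD$ words. The cell addresses take $4K(n+B)=O(D)$ words. An evaluation reads at most eight addresses and eight cell entries, and performs one tree search.

**Lower bound.** The tuple $(\pi_1,\dots,\pi_k)$ takes all $(D!)^k$ values and is determined by the stored bits. Hence at least $k\log_2D!$ bits are needed. ∎
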